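# A Short Proof of the Exponential Rate for Batch Normalization: Length-Direction Decoupling by One Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohler et al. (2019) showed that a variant of Batch Normalized Gradient Descent converges linearly when learning halfspaces from Gaussian data, even for non-convex losses. We give a short, self-contained proof. We project the derivative of the loss onto the affine functions of the normalized pre-activation. This single projection determines the directional update, gives the gradient norm exactly and bounds the constant in the rate. The originally printed inequality is false without adjustments to its norm and constants. We prove the theorem under the original assumptions and with the original rate, and we show that each adjustment is needed. For monotone losses the original leading constant is retained. For general losses we find the correct constant up to an absolute factor.

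## 1 INTRODUCTION

Batch Normalization (BN) (Ioffe and Szegedy, 2015) is a standard tool for training neural networks. One of the first quantitative explanations of its effect is due to Kohler et al. (2019), who view it as a way to optimize the length and the direction of a weight vector separately. Their main result (their Theorem 2) concerns Learning Halfspaces with Gaussian inputs. It says that Gradient Descent in Normalized Parameterization (GDNP) drives the squared gradient norm down at the rate $(1-\mu/L)^{2t}$, up to the error of a one-dimensional search. Here $L/\mu$ is the condition number of the data.

Yet, the proof passes through a generalized eigenvalue problem, two auxiliary orthogonal bases and a comparison of three different gradients. We show that this detour can be avoided.

### 1.1 Related work

**Normalized least squares.** Kohler et al. first treat least squares by tracking the angle to a generalized eigenvector. Cai et al. (2019, Section 3) obtain the same contraction in a few lines from a residual identity, a form of which also appears in Appendix A.5 of Kohler et al. We reproduce their argument and claim no novelty for it. It does not address the halfspace objective. The simplest earlier route to the halfspace theorem that we know of combines it with the rest of the original proof.

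**Alignment with least squares.** Under Gaussian design, generalized linear models share their optimal direction with least squares (Brillinger, 1982). Li and Duan (1989) traced this to the linearity of conditional means, and Erdogdu et al. (2016) used it for optimization. Our projection rests on the same classical idea. What we add is a choice of orthogonal basis in which the two coefficients are exactly the quantities that GDNP works with. Bessel's inequality then controls both.

**Constant stepsizes.** Cai et al. (2019), Arora et al. (2019) and Gao et al. (2026) study BN with fixed stepsizes. These results concern a different iteration, and we do not use them beyond the identity mentioned above.

### 1.2 Contribution and organization

We address the following question:

> *Can the linear rate of GDNP be read directly off the gradient of the halfspace objective?*

It can. Lemma 1 splits this gradient orthogonally into a multiple of the least squares residual and a radial part. The directional step contracts the residual, and bisection shrinks the radial part. Table 1 lists what this replaces.

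| Task | Kohler et al. (2019) | Here |
|---|---|---|
| Contraction of the direction | Angle recursion (A.5) | Identity of Cai et al. |
| Form of the gradient | Multivariate Stein identity (B.1) | Lemma 1 |
| Gradient norm and suboptimality | Expansions in a generalized eigenbasis (A.4) | Lemma 1 |
| Return to original coordinates | A second orthogonal basis (B.3.2) | Not needed |
| Transfer from the Rayleigh quotient | Matching of gradients (B.3.4) | Not needed |
| Leading constant | Asserted (B.3.4), false in general | Lemma 1 |

*Table 1: Ingredients of the two proofs. Parentheses refer to the appendices of Kohler et al.*

Section 2 fixes notation, Section 3 treats least squares and Section 4 states the main theorem. The complete proof is in Appendices A and B. Appendix C compares the theorem with the printed inequality and is not part of the proof. We do not treat the extension to networks with a hidden layer.

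## 2 BACKGROUND

### 2.1 Assumptions on data distribution

Let $x\in\mathbb R^d$ be an input with label $y\in\{\pm1\}$, and put
$$z:=-yx,\qquad u:=\mathbf E[z],\qquad S:=\mathbf E[zz^\top]=\mathbf E[xx^\top].$$

**Assumption 1.** The input is centered, and the extreme eigenvalues $\mu\le L$ of $S$ are positive and finite.

**Assumption 2.** The vector $z$ is Gaussian.

We write $\|v\|$ for the Euclidean norm, $\|v\|_S^2:=v^\top Sv$ and $\|v\|_*^2:=v^\top S^{-1}v$. Let $\lambda:=\|u\|_*^2$. The variable $z^\top S^{-1}u$ has mean $\lambda$ and variance $\lambda-\lambda^2$. Hence $\lambda\le1$, and $\lambda<1$ whenever $z$ has a density.

### 2.2 Batch Normalization as a reparameterization

BN represents the weights as $\tilde w=g\bar w$, where $g\in\mathbb R$, $w\neq0$ and $\bar w:=w/\|w\|_S$. To each $w$ we attach
$$m:=u^\top\bar w,\qquad \sigma^2:=1-m^2,\qquad r:=u-mS\bar w .$$
We call $r$ the residual. Since $r^\top\bar w=0$,
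$$\|\alpha r+\beta S\bar w\|_*^2=\alpha^2\|r\|_*^2+\beta^2\qquad(\alpha,\beta\in\mathbb R).\tag{1}$$
Applying this to $u-\beta S\bar w=r+(m-\beta)S\bar w$ gives
$$\Delta(w):=\|r\|_*^2=\min_{\beta\in\mathbb R}\|u-\beta Sw\|_*^2=\lambda-m^2\le\sigma^2.\tag{2}$$
For a differentiable $f$, write $f(w,g):=f(g\bar w)$. The chain rule gives
$$p:=\partial_gf(w,g)=\bar w^\top\nabla f(\tilde w),\qquad \nabla_wf(w,g)=\frac{g}{\|w\|_S}\big(\nabla f(\tilde w)-pS\bar w\big).\tag{3}$$

## 3 ORDINARY LEAST SQUARES

Minimizing the normalized least squares objective over $g$ leaves, up to an additive constant, the function $\rho(w):=-m^2$. By (2), its minimum is $\rho^*=-\lambda$, and $\rho(w)-\rho^*=\Delta(w)$.

### 3.1 Convergence analysis

Applying (3) to $f(\tilde w)=-(u^\top\tilde w)^2$ at $g=1$ gives $\nabla\rho(w)=-2mr/\|w\|_S$. A gradient step on $\rho$ with stepsize $\|w\|_S^2/(2L|\rho(w)|)$ is therefore
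$$w^+=w+\frac{\|w\|_S}{Lm}\,r.\tag{4}$$

**Theorem 1** (Least squares; Kohler et al., 2019). *Under Assumption 1, iteration (4) is well defined from every $w_0$ with $\rho(w_0)\ne0$. Its iterates satisfy $\rho(w_t)\neq0$ and*
$$\Delta(w_t)\le(1-\mu/L)^{2t}\,\Delta(w_0).$$

The original statement also contains the identity $\|w\|_S^2\|\nabla\rho(w)\|_*^2/|4\rho(w)|=\Delta(w)$. It is immediate from the formula for $\nabla\rho$, and we will not need it.

## 4 LEARNING HALFSPACES

We now consider the possibly non-convex objective
$$f(\tilde w):=\mathbf E\big[\varphi(z^\top\tilde w)\big].$$

**Assumption 3.** The loss $\varphi:\mathbb R\to\mathbb R$ is smooth and $|\varphi'|\le\Phi$.

**Assumption 4.** The gradient $\nabla f$ is $\zeta$-Lipschitz in the Euclidean norm.

Kohler et al. also assume that $\|\nabla f\|$ attains its minimum on each line through the origin. We do not use this.

### 4.1 Global characterization of the objective

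Fix $(w,g)$ and define
$$Z:=z^\top\bar w,\qquad \xi:=\varphi'(gZ),\qquad c:=\mathbf E[\varphi'(gZ)]-gm\,\mathbf E[\varphi''(gZ)].$$
The scalar $c$ is called $c_1$ by Kohler et al. It enters their stepsize, so, like them, we take its defining expectations to exist.

**Lemma 1** (Projection). *Under Assumptions 1–3,*
$$\nabla f(\tilde w)=c\,r+p\,S\bar w,\qquad \mathbf E[\xi]=c\sigma^2+pm,\qquad c^2\sigma^2+p^2\le\mathbf E[\xi^2].\tag{5}$$

By (1), the first identity gives the gradient norm exactly:
$$\|\nabla f(\tilde w)\|_*^2=c^2\Delta(w)+p^2.\tag{6}$$

### 4.2 Local optimization in normalized parameterization

GDNP uses the stopping criterion and stepsize
$$h(w,g):=c\,u^\top w,\qquad s(w,g):=-\frac{\|w\|_S^3}{L\,g\,h(w,g)}.\tag{7}$$

> **Algorithm 1 (GDNP).** Input: $T_d$, $T_s$ and $w_0$ with $\rho(w_0)\ne0$. For $t=0,1,\dots$:
>
> 1. Obtain $g_t$ by $T_s$ bisection steps on $\partial_gf(w_t,\cdot)$, starting from a bracket $[a_t,b_t]$ on which this function changes sign.
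> 2. If $t=T_d$ or $h(w_t,g_t)=0$, return $\tilde w=g_t\bar w_t$.
> 3. Set $w_{t+1}=w_t-s(w_t,g_t)\,\nabla_wf(w_t,g_t)$.

This is the algorithm analyzed by Kohler et al., with its indices aligned. As in their work, the brackets are taken as given. The factor $g_t$ cancels in step 3, which defines the step also for $g_t=0$. Their displayed formula for $h$ has $u^\top w$ in place of $u^\top\tilde w=gm$ inside $c$. This is a misprint, since their proof uses (7).

### 4.3 Convergence result

Let $\ell$ be the length of the last bracket $[a_t,b_t]$ used, and set
$$R:=(1-\mu/L)^{2T_d}\big(\rho(w_0)-\rho^*\big),\qquad \delta:=2^{-T_s}\zeta\ell/\mu .$$

**Theorem 2** (Convergence rate of GDNP on learning halfspaces). *Under Assumptions 1–4, the output $\tilde w=g\bar w$ of GDNP satisfies the following bounds.*

*(a) For every loss,*
$$\|\nabla f(\tilde w)\|_*^2\le C^2R+\delta^2,$$
*where $C=\Phi/\sqrt{1-\lambda}$. In the degenerate case $\lambda=1$, the bound holds with $C=\Phi+\zeta|g|/\mu$.*

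*(b) For every monotone loss, convex or not,*
$$\|\nabla f(\tilde w)\|_*^2\le\Phi^2R+2\Phi\delta .$$

Euclidean bounds follow from $\|v\|^2\le L\|v\|_*^2$. For bounded brackets, $T_d,T_s=O(\log(1/\epsilon))$ therefore suffice to reach an $\epsilon$-critical point. This is the $O(\log^2(1/\epsilon))$ complexity claimed by Kohler et al., for their whole class of losses.

### 4.4 Relation to the printed bound

In our notation, the inequality printed by Kohler et al. reads
$$\|\nabla f(\tilde w)\|^2\le\Phi^2R+\delta/\mu.\tag{8}$$
Theorem 2 departs from it in three places, and (8) fails in each of them.

First, the norm should be $\|\cdot\|_*$, as it is in the last line of their proof. Second, the term $\delta/\mu$ scales incorrectly with the loss, although our term $\delta^2$ is smaller as soon as $2^{T_s}>\zeta\ell$. Appendix C.1 verifies both failures by rescaling. Third, their proof takes $|c|\le\Phi$ as a consequence of Assumption 3, which it is not. The factor $1/(1-\lambda)$ in Theorem 2(a) is necessary up to an absolute constant.

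**Proposition 1** (Sharpness). *For every $T_d\ge1$ there are instances satisfying all assumptions of Kohler et al., with $\lambda<1$ arbitrarily close to $1$, on which*
$$\|\nabla f(\tilde w)\|^2\ge\|\nabla f(\tilde w)\|_*^2\ge\frac{\lambda}{16(1-\lambda)}\,\Phi^2R>0\qquad\text{for all }T_s .$$

For monotone losses, both printed terms are valid once the bisection is accurate enough.

**Proposition 2** (Printed constants). *Suppose Assumptions 1–4 hold, $\varphi$ is monotone and the brackets have bounded length. Fix $w_0$ and $T_d$. Then $\|\nabla f(\tilde w)\|_*^2\le\Phi^2R+\delta/\mu$ for all sufficiently large $T_s$.*

## 5 CONCLUSION

The linear rate of GDNP follows from the identity $\|\nabla f\|_*^2=c^2\Delta+p^2$. The directional step contracts $\Delta$, bisection shrinks $p$, and Bessel's inequality bounds $c$. Gaussianity serves only to make $\mathbf E[z\mid Z]$ affine and to express $c$ through $\varphi''$. A natural next question is how much of the rate survives when this conditional mean is only approximately affine.

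# Appendix

## A LEAST SQUARES ANALYSIS

*Proof of Theorem 1* (after Cai et al., 2019). Let $m\ne0$. Since $r^\top w=0$, we have $w^+\neq0$. By (4),
$$u-\frac{m}{\|w\|_S}\,Sw^+=(I-S/L)\,r .$$
The minimum in (2), followed by diagonalizing $S$, gives
$$\Delta(w^+)\le\|(I-S/L)r\|_*^2\le(1-\mu/L)^2\Delta(w).$$
In particular $\rho(w^+)\le\rho(w)<0$, so the step can be repeated. ∎

## B LEARNING HALFSPACES ANALYSIS

### B.1 Preliminaries

The variable $Z$ is Gaussian with $\mathbf E[Z]=m$ and $\mathbf E[Z^2]=1$, so its variance is $\sigma^2$. We use two textbook facts, both trivial when $\sigma=0$.

- **(G1)** If $(z,Z)$ is jointly Gaussian, then $\mathbf E[z\mid Z]$ is an affine function of $Z$.
- **(G2)** If $\psi\in C^1$ is bounded and $\mathbf E|\psi'(Z)|<\infty$, then $\mathbf E[(Z-m)\psi(Z)]=\sigma^2\,\mathbf E[\psi'(Z)]$. This is one-dimensional integration by parts (Stein's identity).

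### B.2 Global characterization

*Proof of Lemma 1.* Since $\varphi'$ is bounded, $\nabla f(\tilde w)=\mathbf E[\xi z]$. Put $Y:=1-mZ=\sigma^2-m(Z-m)$. Then
$$\mathbf E[YZ]=0,\qquad \mathbf E[Y]=\mathbf E[Y^2]=\sigma^2,\qquad \mathbf E[\xi Z]=p,\qquad \mathbf E[\xi Y]=c\sigma^2,$$
where the last two identities follow from (3) and (G2). Thus $Y$ and $Z$ are orthogonal and span the affine functions of $Z$, and the $L^2$ projection of $\xi$ onto these functions is
$$\hat\xi=cY+pZ .$$
The difference $\xi-\hat\xi$ is a function of $Z$ orthogonal to all affine functions of $Z$. By (G1), $\mathbf E[(\xi-\hat\xi)z]=0$, and hence
$$\nabla f(\tilde w)=c\,\mathbf E[Yz]+p\,\mathbf E[Zz]=c\,r+p\,S\bar w .$$
The other two claims are $\mathbf E[\xi]=\mathbf E[\hat\xi]$ and Bessel's inequality $\mathbf E[\hat\xi^2]\le\mathbf E[\xi^2]$. ∎

### B.3 Convergence proof

*Proof of Theorem 2.*

**Directional convergence.** By (3) and (5), $\nabla_wf=gc\,r/\|w\|_S$. With the stepsize (7), step 3 of GDNP is therefore exactly (4). By Theorem 1, every iterate has $m\ne0$, so $h=0$ means $c=0$. At the output we thus have
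$$c=0\qquad\text{or}\qquad\Delta\le R.\tag{9}$$

**Convergence of the scalar.** By (3), the map $g\mapsto p$ is Lipschitz with constant $\zeta\|\bar w\|^2\le\zeta/\mu$. Bisection ends within $2^{-T_s}\ell$ of one of its zeros, so $|p|\le\delta$.

**Combined guarantee.** By (2) and (5),
$$c^2(1-\lambda)+p^2\le c^2\sigma^2+p^2\le\Phi^2 .$$
So $|p|\le\Phi$, and $c^2\le\Phi^2/(1-\lambda)$ if $\lambda<1$. Inserting the latter into (6) and using (9) proves (a) for $\lambda<1$.

**Monotone losses.** If $c=0$, then (6) equals $p^2\le\Phi\delta$, and (b) holds. Otherwise $\Delta\le R$. Since $\xi$ has constant sign, (5) gives
$$c^2\sigma^2+p^2\le\mathbf E[\xi^2]\le\Phi\,|\mathbf E[\xi]|\le\Phi|c|\sigma^2+\Phi|p|\le\tfrac12(c^2+\Phi^2)\sigma^2+\Phi|p| .$$
That is, $(c^2-\Phi^2)\sigma^2\le2|p|(\Phi-|p|)$. The right side is nonnegative and $0\le\Delta\le\sigma^2$, so the inequality remains true with $\Delta$ in place of $\sigma^2$. Hence $c^2\Delta+p^2\le\Phi^2\Delta+2\Phi|p|$, which proves (b).

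**The degenerate case of (a).** Let $\lambda=1$, so that $z^\top S^{-1}u=1$ almost surely. By (6) we may assume $\Delta=\sigma^2>0$. Put $v:=mS^{-1}u$ and $e:=\bar w-v$. Then $\nabla f(gv)=\varphi'(gm)u$, $e^\top u=0$ and $e^\top S\bar w=\|e\|_S^2=\sigma^2$. By (5) and Assumption 4,
$$|p-cm|\,\sigma^2=\big|e^\top\big(\nabla f(g\bar w)-\nabla f(gv)\big)\big|\le\zeta|g|\,\|e\|^2\le\zeta|g|\,\sigma^2/\mu .$$
Since $c=\mathbf E[\xi]-m(p-cm)$ by (5), we get $|c|\le\Phi+\zeta|g|/\mu$. Now (6) and (9) conclude the proof. ∎

## C COMPARISON WITH THE PRINTED BOUND

### C.1 Rescaling

**The norm.** Replace $z$ by $Kz$ with $K>0$. The iterates $(w_t,g_t)$ and the quantities $\Phi$, $R$ and $\delta$ are unchanged, while $\|\nabla f(\tilde w)\|^2$ and $\mu$ are multiplied by $K^2$. Unless the output is exactly critical, (8) fails in the Euclidean norm for large $K$.

**The bisection term.** Take $w_0=S^{-1}u$, so that $R=0$, and replace $\varphi$ by $K\varphi$. The iterates are again unchanged. The left side of (8) is multiplied by $K^2$ and the right side by $K$. Unless bisection hits a zero exactly, (8) fails in both norms for large $K$.

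### C.2 Proof of Proposition 1

Let $A$ be a positive integer multiple of $2\pi$, and let $\lambda=A^2/(1+A^2)$. For small $\varepsilon>0$ take
$$S=\operatorname{diag}(1,2),\qquad u=(0,\sqrt{2\lambda}),\qquad \varphi(\tau)=1-\cos\tau,\qquad w_0=(\varepsilon,1).$$
Let $z\sim\mathcal N(u,S-uu^\top)$, let $y$ be an independent uniform sign, and put $x=-yz$. Assumptions 1–4 hold with $\mu=\Phi=1$ and $L=\zeta=2$. The additional assumption of Kohler et al. holds because $\nabla f(0)=0$. The Gaussian characteristic function gives
$$p=e^{-g^2\sigma^2/2}\big(m\sin(gm)+g\sigma^2\cos(gm)\big),\qquad c=e^{-g^2\sigma^2/2}\big(\sin(gm)-gm\cos(gm)\big).$$

In every iteration use the bracket $J=\{g:|g\sqrt\lambda-A|\le\pi/4\}$. Consider first the direction $(0,1)$, for which $m=\sqrt\lambda$, and write $\theta=gm$. On $J$ we have $\theta\in[7A/8,9A/8]$ and $g\sigma=\theta/A$. The sign of $p$ is that of $\sin\theta+\theta A^{-2}\cos\theta$, which differs at the two ends of $J$. Throughout $J$,
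$$|c|=e^{-\theta^2/(2A^2)}\cos\theta\,(\theta-\tan\theta)\ge e^{-81/128}\,\frac{7A/8-1}{\sqrt2}>0.26\,A .$$
By continuity and the compactness of $J$, both properties persist for all directions near $(0,1)$.

Step (4) is positively homogeneous and maps $(\varepsilon,1)$ to a positive multiple of $(\varepsilon/(2+\varepsilon^2),1)$. For small $\varepsilon$, all directions therefore stay near $(0,1)$, the brackets are valid, and GDNP does not stop early. Moreover $\Delta((\varepsilon,1))=\lambda\varepsilon^2/(2+\varepsilon^2)$ and $R=4^{-T_d}\Delta(w_0)$, so $\Delta(w_{T_d})/R\to1$ as $\varepsilon\to0$. For a sufficiently small $\varepsilon$, independent of $T_s$, (6) gives
$$\|\nabla f(\tilde w)\|_*^2\ge c^2\Delta(w_{T_d})\ge\frac{A^2}{16}R=\frac{\lambda}{16(1-\lambda)}\,\Phi^2R .$$
Finally, $\|\cdot\|\ge\|\cdot\|_*$ because $S\succeq I$. ∎

Already for $A=2\pi$ the factor $A^2/16$ exceeds $2$, while the right side of (8) tends to $\Phi^2R$ as $T_s\to\infty$. Keeping the misprinted $h$ does not rescue (8). For $T_d=1$, rescale $w_0$ so that $\|w_0\|_S=g_0$. The two versions of $h$ then produce the same step.

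### C.3 Proof of Proposition 2

Replacing $\varphi$ by $-\varphi$ if necessary, assume $0\le\xi\le\Phi$. For large $T_s$ we have $p^2\le\delta^2\le\delta/\mu$. By (6) and (9), it suffices to show that $|c|\le\Phi$ at the output whenever $\Delta>0$. In that case $\sigma>0$ and $m\ne0$.

Write $(\cdot)_+$ for the positive part. Since $(1-mZ)^2>(1-2mZ)_+$ almost surely,
$$\gamma:=\sigma^2-\mathbf E[(1-2mZ)_+]\in(0,\sigma^2].$$
By (5), $c\sigma^2=\mathbf E[\xi]-mp=\mathbf E[\xi(1-2mZ)]+mp$. Hence
$$-\delta\le c\sigma^2\le\Phi(\sigma^2-\gamma)+\delta ,$$
and $|c|\le\Phi$ once $\delta\le\Phi\gamma$. The number $\gamma$ depends only on the output direction. That direction is one of the first $T_d+1$ iterates of (4), which do not depend on $T_s$. So $\delta\le\Phi\gamma$ holds for all sufficiently large $T_s$. ∎
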